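# Which deep nets are reversible: A test on pairs of neurons, with implications for trained nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Liang and Ma proposed that a RELU net is the inference procedure for the generative model obtained by running the net backwards with dropout. Their analysis covers up to three fully connected layers of independent Gaussian weights, and they hypothesized that trained nets behave in the same way.

We show that the weights need not be random, and we identify what they need instead. (i) Fix any sufficiently wide net of constant depth, fully connected or convolutional, whose weights are reasonably even in size. If no two neurons of a layer have a noticeable positive correlation, then with suitable biases the feedforward pass recovers every hidden layer with high probability. (ii) For a centered fully connected layer this condition is also necessary, up to deleting a few neurons and changing parameters polynomially. (iii) Training preserves reversibility. We prove this for polynomially long runs of gradient flow at feature-learning rates on arbitrary data, and for every learning rule with bounded weights that stores little information per weight.

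## 1 Introduction

A discriminative model is easier to understand when it is paired with a generative one. Arora, Liang and Ma (2015), henceforth ALM, asked two things of such a pair. **Property (a)** is an explicit distribution of the input given the hidden representation. **Property (b)** is a proof that the feedforward net recovers the representation from a sample. Their candidate is the *shadow distribution*, which runs the net in reverse with transposed weights, RELUs and dropout.

ALM established Property (b) for independent Gaussian weights: with high probability for one layer, in expectation for two, and by a sketch for three. To reach real nets they posited the *random-like nets hypothesis*, that trained weights share the relevant bulk properties of random ones. The hypothesis does not say which properties these are, so it cannot be checked on a given net. ALM left open why training should respect it, suggesting that an information bottleneck might be responsible. They also left open greater depth and convolutional layers.

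This paper identifies the relevant property. Call the neurons of a layer *distinct* if no two of their weight vectors have a noticeable positive correlation. Testing this takes one matrix multiplication. Under mild conditions on the sizes of the weights, we prove the following.

- **Distinct neurons suffice** at every constant depth, with or without convolutions (Theorem 3.1). The weights are fixed, and the dropout masks are the only source of randomness. If the generator is allowed a constant offset, the depth of a fully connected net with $N$ units can grow to order $\log N/\log\log N$ (Theorem 3.3).
- **Distinct neurons are necessary** for a centered fully connected layer (Theorem 2.3).
- **Trained nets are reversible** if training moves the weights by an inverse polylogarithmic fraction of their norm, whatever the data (Theorem 4.1). This includes feature-learning rates, and it gives a precise form of the information bottleneck explanation (Corollary 4.2).

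As in ALM, the biases of the inference pass are chosen by the theorem and need not be the trained ones. The results are asymptotic, and their exponents are large and unoptimized. They do not improve ALM's error rates for shallow Gaussian nets.

### 1.1 Related work and notation

Most proofs of reversibility use random weights. Arora et al. (2014) treat sparse random nets, and Li and Nguyen (2019) treat Gaussian weight-tied autoencoders in a high-dimensional limit. Gilbert et al. (2017) treat one convolutional layer with a linear generator, through a restricted isometry property of Gaussian filters.

The closest deterministic result is that of Papyan, Romano and Elad (2017). They show under coherence conditions that a forward pass recovers the layers of a convolutional sparse code. Their generator is linear, and its intermediate layers are sparse by assumption. In the shadow distribution the generator's RELUs create interactions of every order between neurons, and coherence does not control these.

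Other work inverts RELU generators by optimization (Hand and Voroninski, 2018; Lei et al., 2019). The deterministic condition of Hand and Voroninski asks a layer to imitate a Gaussian one on all pairs of inputs.

The idea that a random code can replace a random matrix is known in linear sparse recovery (Schnass and Vandergheynst, 2007; Tropp, 2008). A related universality holds for message passing (Dudeja, Lu and Sen, 2023). Our aim of replacing "random" by a checkable condition follows the theory of quasi-random graphs (Chung, Graham and Wilson, 1989). Our main lemma uses a product from McLeish's (1974) proof of the martingale central limit theorem.

**Notation.** The net has levels $0,\dots,L$ and $N$ units in total. Level $\ell$ is divided into *sites* of $n_\ell$ units each. The matrix $W_\ell$ has rows indexed by level $\ell-1$ and columns by level $\ell$. Each site is adjacent to at most $\kappa$ sites of each neighboring level, and weights between nonadjacent sites are zero. A fully connected net has one site per level. In a convolutional net the sites are pixels and $n_\ell$ is the number of channels.

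For a single layer $W$, lower sites have $n$ units and upper sites have $m$ units, called neurons. Column $w_j$ is the weight vector of neuron $j$. We write $u_q$ for the restriction of $u$ to a site $q$, and put
$$\langle u,u'\rangle=\frac1n\sum_a u_au'_a,\qquad \|u\|_{\rm av}^2=\langle u,u\rangle,\qquad \|u\|_{\rm loc}=\max_q\|u_q\|_{\rm av}.$$
The Gram matrix is $G_{ij}=\langle w_i,w_j\rangle$, and $G_F$ is its principal submatrix on a set $F$. Plain $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_0$ counts nonzero entries. The RELU is $r$. Products and functions of vectors are taken entrywise.

Implied constants may depend on $\kappa$, and on $L$ except in Theorem 3.3. We assume $N$ is large in terms of these. In theorems, "with high probability" (w.h.p.) means with probability at least $1-N^{-10}$. Inside proofs the exponent can be any constant, so we take union bounds over polynomially many events without comment.

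## 2 Single layer generative model

Let $v\ge0$ be a vector of upper activations, for instance the net's representation of a real input. Let $\xi$ and $\zeta$ be independent dropout masks. The first keeps each upper unit independently with probability $\rho=k/m$, and the second keeps each lower unit with probability $t/n$. The generative and feedforward passes are
$$h=\xi\odot v,\qquad y=\frac{Wh}{\sqrt k},\qquad x=\zeta\odot r(y),\qquad \tilde h=r(\alpha W^Tx-b),\quad \alpha=\frac{2\sqrt k}{t}.\tag{1}$$
This is ALM's model, with a positive factor moved from one pass to the other. Setting $b_i=\infty$, or to any sufficiently large number, *silences* neuron $i$.

**Definition 1.** The layer $W$ is *$\mu$-distinct* if $|G_{jj}-1|\le\mu$ for all $j$ and $G_{ij}\le\mu$ for all $i\ne j$. It is *$\kappa$-regular* if every row satisfies $\frac1m\sum_jW_{aj}^2\ge1/\kappa$ and $\frac1m\sum_jW_{aj}^4\le\kappa$.

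The condition on the diagonal only fixes the scale of each neuron. Negative correlations are unrestricted, so the opposite pairs of filters seen in trained nets (Shang et al., 2016) are allowed.

**Definition 2.** A vector $v\ge0$ is *$\kappa$-spread* for $W$ if every site $p$ has $\frac1m\sum_{j\in p}v_j^2\ge1/\kappa$ and $\frac1m\sum_{j\in p}v_j^4\le\kappa$, and every lower unit $a$ has
$$\sigma_a^2:=\frac1m\sum_jW_{aj}^2v_j^2\ \ge\ 1/\kappa .$$

For a $\kappa$-regular layer, Cauchy–Schwarz also gives $\sigma_a^2\le\kappa^2$. Any $v$ with entries between two positive constants is spread for any regular layer, with a suitable constant.

**Theorem 2.1 (Informal version of Theorems 2.2 and 2.3).** *A regular layer with distinct neurons and no very large weights has biases for which $\tilde h\approx h$ w.h.p., for every spread $v$. Conversely, if a centered layer achieves $\tilde h\approx h$, then almost all of its neurons are distinct.*

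### 2.1 Why dropout can stand in for random weights

Since $2r(y)=y+|y|$, the input of neuron $i$, averaged over $\zeta$, is
$$(Gh)_i+\sqrt k\,\langle w_i,|y|\rangle .$$
Distinctness handles the first term. For the second we need $\langle w_i,|y|\rangle\ll1/\sqrt k$, although $|y|$ has entries of order one.

Orthogonality alone does not give this. Let the columns of $W$ be the characters of $\{\pm1\}^d$, so that $G=I$. Then
$$r(w_i+w_j)=\tfrac12(\mathbf 1+w_i+w_j+w_iw_j).$$
When two nonconstant characters are active, the neurons with weights $\mathbf 1$ and $w_iw_j$ fire as strongly as the true ones. No deterministic theorem can therefore cover all sparse codes under pairwise conditions, which is why $h$ is produced by dropout.

The two spurious neurons fail for different reasons. The first is a *hub*, meaning that it correlates with the mean of $|y|$. We show that one small set contains the hubs for all $v$ at once, and we silence that set.

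The second comes from an interaction between active neurons. To control such interactions, reveal the kept neurons in random order. The effect of the next one on neuron $i$ is, to first order, an inner product between a fresh column and a vector determined by the past. Any vector correlates with only a few distinct columns, so this effect is usually negligible. Applying the same argument a second time shows that the exceptional effects are small too.

### 2.2 Formal proof of single-layer reversibility

The theorem allows extra silenced neurons and a perturbation $\eta$, both of which are needed later.

**Theorem 2.2 (Reversibility).** *For every $\kappa$ there is $C\ge40$ such that the following holds. Let $M\ge\log N$, and let $W$ be $\kappa$-regular and $M^{-4}$-distinct with $|W_{aj}|\le M$. Suppose*
$$M^{40}\le k\le m,\qquad M^{10}k\le t\le n,\qquad \rho\|G\|\le M^{-C},\qquad \max_{|F|\le3k}\|G_F\|\le M.$$
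*Then there is a set $H_0$, with at most $m/M$ neurons per site, that has the following property. Let $H\supseteq H_0$ have at most $2m/M$ neurons per site. Silence $H$, and give every other neuron the bias $1/M$.*

*For each $\kappa$-spread $v$ with $\|v\|_\infty\le M$, w.h.p. the following holds for all $\eta$ with $\|\eta\|_\infty\le M^{-2}$. On every site $p$, the vector $\tilde h=r(\alpha W^Tx+\eta-b)$ satisfies*
$$\|(\tilde h-h)_p\|^2\le M^{-1/3}k,\qquad \|(\tilde h-h)_p\|_0\le3k,\qquad \|h_p\|^2\ge k/(2\kappa).\tag{2}$$

For example, take $M$ polylogarithmic and $\|G\|=O(1)$, as for a matrix whose singular values lie in the quarter-circle range. Then $k$ can be as large as $m/\mathrm{polylog}\,N$, and $t=k\,\mathrm{polylog}\,N$ suffices. Up to logarithms, these sparsity requirements are the best one could ask of a Gaussian layer.

**Theorem 2.3 (Converse).** *Let $W$ be a fully connected $\kappa$-regular layer with $G_{jj}=1$ and $|W_{aj}|\le K$, whose rows sum to zero. Let $v=\mathbf 1$, $1\le k\le m/2$ and $1\le t\le n$. Suppose that for some biases, model (1) satisfies*
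$$\Pr\big[\|\tilde h-h\|^2>\epsilon k\big]\le\epsilon.$$
*Then deleting at most $\theta m$ neurons leaves a $\theta$-distinct layer, where $\theta=O\big(K(\epsilon^{1/10}+k^{-1/2})\big)$.*

Deleted neurons do no harm in the other direction. They can be silenced, and dropout keeps none of them with probability at least $1-\theta k$. Distinctness also implies the spectral conditions of Theorem 2.2 when $k$ is small (Lemma C.5). So for wide centered regular layers, reversibility and distinctness after deletion are equivalent, up to polynomial changes in the parameters and powers of $K\log N$.

Theorem 2.3 is proved in Appendix A. So are the next three lemmas, which assume the setting of Theorem 2.2. Write $\bar y=\mathbb Ey$ and $Y=y-\bar y$. A *test vector* has entries at most $M$ in absolute value and is supported on at most $\kappa$ lower sites. Every $w_i$ is a test vector.

**Lemma 2.4.** *We have $\|\bar y\|_\infty=O(\sqrt k)$ and $\|\bar y\|_{\rm loc}^2=O(\rho\|G\|)$. W.h.p., $\|Y\|_\infty=O(M)$ and $\frac1k\sum_jW_{aj}^2h_j^2=\sigma_a^2\pm O(M^{-17})$ for all $a$.*

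**Lemma 2.5 (Interactions).** *Fix at most $2N$ test vectors. W.h.p. we can write*
$$|y|=\sqrt{2/\pi}\,\sigma+g+e,$$
*where $\|e\|_{\rm loc}=O(M^{-2})$ and $|\langle u,g\rangle|\le M^{-2}/\sqrt k$ for each of the test vectors $u$.*

**Lemma 2.6 (Hubs).** *There is a set $H_0$, with at most $m/M$ neurons per site, such that for every $\kappa$-spread $v$ some vector $\hat\sigma$ satisfies $\|\sigma-\hat\sigma\|_\infty\le M^{-2}$ and $|\langle w_i,\hat\sigma\rangle|\le M^{-2}/\sqrt k$ for all $i\notin H_0$.*

**Proof of Theorem 2.2.** Let $z=\alpha W^Tx+\eta$. Since $\|G\|\ge1/2$, we have $\rho\le2M^{-40}$.

*The lower mask.* Condition on $h$. By Lemma 2.4, $\|y\|_\infty=O(\sqrt k)$ and $\|y\|_{\rm loc}=O(M)$. So $\alpha(W^Tx)_i$ is a sum of independent terms of size $O(Mk/t)$, with total variance $O(M^4k/t)$. Bernstein's inequality gives
$$z_i=\sqrt k\langle w_i,y+|y|\rangle\pm O(M^{-2}).$$
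Now apply Lemmas 2.5 and 2.6, and collect their errors together with $\bar y$ into one vector $e$, with $\|e\|_{\rm loc}=O(M^{-2})$. For $i\notin H$,
$$z_i=\sum_jG_{ij}(\xi_j-\rho)v_j+E_i\pm O(M^{-2}),\qquad E_i=\sqrt k\langle w_i,e\rangle.\tag{3}$$
A set $F$ of at most $3k$ neurons in one site sees at most $\kappa$ lower sites. By Lemma C.5,
$$\sum_{i\in F}E_i^2\le k\|G_F\|\,\kappa\|e\|_{\rm loc}^2=O(k/M^3).\tag{4}$$

*The linear term.* Call $i$ and $j$ *opposed* if $G_{ij}<-M^{-4}$. A set $F$ of at most $3k$ neurons opposed to $i$ satisfies $|F|M^{-8}\le\|G_F\|G_{ii}\le2M$. So each neuron has at most $2M^9$ opponents.

In the sum in (3), the term $j=i$ equals $h_i\pm O(M^{-3})$. The other unopposed terms have size at most $M^{-3}$ and total variance at most $\rho M^2\sum_jG_{ij}^2\le2M^2\rho\|G\|$. Their sum is $O(M^{-2})$ w.h.p. The opposed terms sum to $-o_i\pm O(M^{10}\rho)$, where $o_i=\sum_{j\text{ opposed to }i}|G_{ij}|h_j\ge0$. Hence
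$$z_i=h_i-o_i+E_i\pm O(M^{-2})\qquad(i\notin H).\tag{5}$$

Call $i$ *blocked* if both $i$ and one of its opponents are kept. This event has probability at most $2M^9\rho^2$, and it shares mask bits with $O(M^{18})$ other such events. Greedy coloring splits the events into $O(M^{18})$ classes of independent ones. By Fact C.2, w.h.p. each site has at most $4M^9\rho k+O(M^{19})\le k/M^3$ blocked neurons.

*Thresholding.* Fix a site $p$. W.h.p. it has at most $2k$ kept neurons and $\|h_p\|^2\ge k/(2\kappa)$. By (5), a dropped neuron fires only if $E_i\ge1/(2M)$. By (4), fewer than $k$ of them do. This proves the bound on the support.

An unblocked $i\notin H$ has $|\tilde h_i-h_i|\le2/M+|E_i|$. A blocked $i\notin H$ has $|\tilde h_i-h_i|\le M+|E_i|$. By (4), their total squared error is $O(k/M)$. By Fact C.2 and Cauchy–Schwarz, the silenced neurons contribute
$$\sum_{i\in H\cap p}h_i^2\le2k\sqrt{2\kappa/M}+O(M^3).$$
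The total is $O(kM^{-1/2})\le M^{-1/3}k$. None of the events used depends on $\eta$. ∎

## 3 Full multilayer model

Start from $v^{(L)}=v$. Let $\xi^{(\ell)}$ be independent masks that keep each unit with probability $k_\ell/n_\ell$. The shadow distribution is
$$h^{(\ell)}=\xi^{(\ell)}\odot v^{(\ell)},\qquad v^{(\ell-1)}=r\big(W_\ell h^{(\ell)}/\sqrt{k_\ell}\big),\qquad x=h^{(0)}.$$
The feedforward pass starts from $\tilde h^{(0)}=x$ and computes
$$\tilde h^{(\ell)}=r\big(\alpha_\ell W_\ell^T\tilde h^{(\ell-1)}-b_\ell\big),\qquad \alpha_\ell=2\sqrt{k_\ell}/k_{\ell-1}.$$
Given $M$, set $M_L=M$, $k_\ell=M_\ell^{40}$ and $M_{\ell-1}=k_\ell^4$ for $\ell\ge1$. Take any $k_0\in[k_1^2,n_0]$.

**Theorem 3.1 (Reversibility and dropout robustness at any constant depth).** *For all $L$ and $\kappa$ there is $C$ such that the following holds. Let $M\ge\log N$, and let all $n_\ell\ge M^C$. Suppose each $W_\ell$ is $\kappa$-regular and $M^{-C}$-distinct, with entries at most $M_\ell$ in absolute value.*

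*Then there are biases such that, for each $\kappa$-spread $v$ with $\|v\|_\infty\le M$, w.h.p.*
$$\|(\tilde h^{(\ell)}-h^{(\ell)})_p\|^2\le M^{-1/4}\,\|h^{(\ell)}_p\|^2\qquad\text{for every level }\ell\ge1\text{ and every site }p.$$
*This remains true if a further $1/M_\ell$ fraction of each site of level $\ell$ is silenced. It also remains true if the feedforward pass drops each input of each layer with probability $1/2$ and doubles the rest.*

The biases do not depend on $v$. The layers may depend on each other, and $v$ may depend on the weights. The proof needs one more fact, proved in Appendix B: a layer hands a spread vector to the layer beneath it.

**Lemma 3.2.** *In the setting of Theorem 2.2, suppose also that $k\rho\|G\|\le1$. Let $W'$ be a $\kappa$-regular layer directly below $W$. Then w.h.p. $r(y)$ is $\kappa'$-spread for $W'$, where $\kappa'\ge\kappa$ depends only on $\kappa$.*

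**Proof of Theorem 3.1.** Let $\kappa_L=\kappa$, and let $\kappa_{\ell-1}$ be the constant that Lemma 3.2 produces from $\kappa_\ell$. With $\mu=M^{-C}$, Lemma C.5 gives at layer $\ell$
$$\rho\|G\|\le2k_\ell(1/n_\ell+\kappa^2\mu),\qquad \max_{|F|\le3k_\ell}\|G_F\|\le2(1+3\mu k_\ell).$$
For $\ell\ge1$, both $M_\ell$ and $k_\ell$ are fixed powers of $M$. So for large $C$, layer $\ell$ meets the hypotheses of Theorem 2.2 and Lemma 3.2 with parameters $\kappa_\ell$, $M_\ell$, $k=k_\ell$ and $t=k_{\ell-1}$. Use the biases of Theorem 2.2.

First go down the net. By Lemmas 2.4 and 3.2 and induction, w.h.p. each $v^{(\ell)}$ is $\kappa_\ell$-spread with entries at most $M_\ell$. The masks $\xi^{(\ell)}$ and $\xi^{(\ell-1)}$ are independent of $v^{(\ell)}$. So w.h.p. the conclusion of Theorem 2.2 holds at every layer, for all allowed perturbations.

Now go up the net. Layer $\ell$ receives the perturbation
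$$\eta=\alpha_\ell W_\ell^T(\tilde h^{(\ell-1)}-h^{(\ell-1)}),$$
which vanishes for $\ell=1$. Suppose (2) holds at level $\ell-1$. Then the error there has $\ell_1$ norm at most $2k_{\ell-1}M_{\ell-1}^{-1/6}$ per site, so
$$\|\eta\|_\infty\le4\kappa M_\ell\sqrt{k_\ell}\,M_{\ell-1}^{-1/6}=4\kappa M_\ell k_\ell^{-1/6}\le\tfrac12M_\ell^{-2}.$$
Thus (2) holds at level $\ell$, and it implies the claimed bound.

The extra silenced neurons are permitted by Theorem 2.2. Feedforward dropout replaces $t$ by $t/2$ and at most doubles the bound on $\eta$, so the same proof applies. ∎

Here are three families of layers that pass the test. In the two Gaussian families, regularity and the bound on the entries follow from standard tail bounds, since the nonzero entries of each row are independent.

- **Convolutions.** Take filters with a constant number $f$ of positions, stride one, periodic boundary and $\mathcal N(0,1/f)$ entries. Each entry of $G-I$ is an average over input channels of independent centered subexponential variables. So $\mu=O(\sqrt{\log N/n})$, and polylogarithmically many channels suffice.
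- **Learned covariances.** Guth et al. (2024) model trained neurons as independent draws from $\mathcal N(0,\Sigma)$, with $\Sigma$ approximately of low rank. Suppose $\Sigma$ has unit diagonal and $\|\Sigma\|\le n/R$, where $R\ge\log N$. Diagonalizing $\Sigma$ and applying Bernstein's inequality for subexponential variables gives $\mu=O(\sqrt{\log N/R})$. So even layers of polylogarithmic rank can be reversible.
- **Explicit nets.** A Hadamard matrix has $\mu=0$, and the same matrix can be used in every layer.

The sparsities in Theorem 3.1 grow quickly with depth. This can be avoided if the generator has an offset of its own, as the decoder of a tied autoencoder usually does. Replace the generative step and the gain by
$$v^{(\ell-1)}=r\Big(2+\frac{W_\ell h^{(\ell)}}{A\sqrt{k_\ell}}\Big),\qquad \alpha_\ell=\frac{A\sqrt{k_\ell}}{k_{\ell-1}}.\tag{6}$$
The offset keeps almost all of the generator's RELUs in their linear range, which makes this variant much easier to analyze.

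**Theorem 3.3 (Growing depth, with an offset).** *Consider a fully connected net with weights bounded by $K\ge1$. Suppose that in every layer, all entries of $G-I$ are at most $\mu$ in absolute value. Let $0<\epsilon\le1/2$ and $s\ge1$, and for a large absolute constant $C_0$ put*
$$A=C_0K\log N,\qquad R=A^4/\epsilon^2,\qquad k_\ell=s^2R^{L-\ell}.$$
*Suppose $\mu\le k_0^{-4}$ and $n_\ell\ge1/\mu$ for $\ell<L$. Then model (6) has biases with the following property. For every $s$-sparse $h^{(L)}\in[0,1]^{n_L}$, with probability at least $1-\sqrt\mu-N^{-10}$, every level satisfies $\|\tilde h^{(\ell)}-h^{(\ell)}\|_\infty\le2\epsilon$, and no unit outside the support of $h^{(\ell)}$ fires.*

If $\mu=N^{-\Omega(1)}$ and $K$, $s$ and $1/\epsilon$ are polylogarithmic, this allows depth of order $\log N/\log\log N$. The proof is in Appendix B.

## 4 Trained nets

In this section nets are fully connected and use the original shadow distribution. Given $\kappa$ and $K$, consider the vectors $v\in[0,K]^{n_L}$ whose mean square is at least $1/\kappa$ and whose mean fourth power is at most $\kappa$. Call a net *$\epsilon$-reversible* if there are dropout rates and biases such that, for each such $v$, with probability at least $1-\epsilon$,
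$$\|\tilde h^{(\ell)}-h^{(\ell)}\|^2\le\epsilon\|h^{(\ell)}\|^2\quad\text{and}\quad h^{(\ell)}\neq0\qquad\text{for all }\ell\ge1.$$

**Theorem 4.1.** *For all $L$ and $\kappa$ there is $C$ such that the following holds. Let $0<\epsilon<1$, $K\ge1$ and $\gamma=(\epsilon/(K\log N))^C$, and let all widths be at least $1/\gamma$. Let $W^0$ have independent $\mathcal N(0,1)$ weights. W.h.p. over $W^0$, every net $W$ whose layers satisfy*
$$\|W_\ell-W^0_\ell\|_F^2\le\gamma\,n_{\ell-1}n_\ell,\qquad \frac1{n_\ell}\sum_j\|w_j\|_\infty^2\le K^2\tag{7}$$
*is $\epsilon$-reversible.*

The conclusion holds for all such $W$ at once, so $W$ may depend on $W^0$ and on the data in any way.

**Corollary 4.2.** *Let all widths equal $n$. In (ii) and (iii), let $\gamma\ge1/n$ be as in Theorem 4.1.*

1. *There is $c=c(L,\kappa)>0$ such that the following holds w.h.p. Run gradient flow $\dot W=-n\nabla\mathcal L$ from $W^0$ on any nonnegative loss, with initial value $\mathcal L_0$. The net is $n^{-c}$-reversible, with $K=n^c$, at all times $T\le n^c/\mathcal L_0$.*
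2. *W.h.p., any optimizer that starts at $W^0$ and changes each weight by at most $n^{-1/2}$ per step keeps the net $\epsilon$-reversible, with $K=2\log N$, for $\sqrt{\gamma n}$ steps.*
3. *Suppose a randomized learning rule outputs weights in $[-K,K]$, with a law $Q$ that satisfies $\mathrm{KL}(Q\,\|\,\mathcal N(0,I))\le\epsilon\gamma n^2/2$. Then its output is $\epsilon$-reversible with probability at least $1-2\epsilon$.*

For a net that computes with $W_\ell/\sqrt n$ and a mean-field readout, the rates in (i) and (ii) are the maximal-update rates for gradient and sign descent. At these rates hidden features move by order one in constant time (Yang and Hu, 2021). For nonsmooth losses, (i) refers to subgradient flow. It needs only the energy identity, which holds for the square or logistic loss of a RELU net on any finite data set (Davis et al., 2020).

Part (iii) is the information bottleneck. For example, take a Gaussian prior truncated to $[-\log N,\log N]$, and the Gibbs posterior on $S$ examples with losses in $[0,1]$. Its density relative to the Gaussian is at most $2e^S$, so its divergence is at most $S+\log2$. Hence *a posterior sample is reversible whenever each layer has polylogarithmically more weights than there are training examples.*

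**Proof of Theorem 4.1.** Put $M=(K\log N/\epsilon)^4$, and use the parameters of Section 3 with $k_0=k_1^2$. Let $c=1/(8\kappa^3)$. By standard tail bounds, w.h.p. every layer of $W^0$ has the following properties:

- its entries are at most $\log N$ in absolute value;
- its Gram matrix is entrywise within $O(\sqrt{\gamma\log N})$ of $I$;
- every row has mean square at least $1/2$ and mean fourth power at most $4$, and at most a $c$ fraction of its entries lie in $[-c,c]$.

Fix $W$ satisfying (7). Call a unit *moved* if its row or column of $W-W^0$ has mean square above $\sqrt\gamma$. At most a $2\sqrt\gamma$ fraction of each level is moved. Call an entry of $W_\ell$ *large* if it exceeds $M_\ell$ in absolute value. A large entry has changed by at least $1$, so at most a $\gamma$ fraction of entries are large. At most a $K^2/M_\ell^2$ fraction of columns contain one.

Define $\bar W$ by resetting all large entries, and all entries incident to a moved unit, to their values in $W^0$. Every row and column of $\bar W_\ell-W^0_\ell$ then has mean square at most $\sqrt\gamma$, with entries at most $2M_\ell$. By Cauchy–Schwarz and the triangle inequality, for large $C$ the layer $\bar W_\ell$ is $O(\gamma^{1/4})$-distinct and $O(1)$-regular.

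Each allowed $v$ is $O(1)$-spread for $\bar W_L$. Indeed, Cauchy–Schwarz shows that $v_j^2\ge1/(2\kappa)$ on at least a $2c$ fraction of coordinates. So $\sigma_a^2\ge c^3/(2\kappa)$ for $W^0_L$. Passing to $\bar W_L$ changes $\sigma_a$ by at most $K\gamma^{1/4}$.

Apply Theorem 3.1 to $\bar W$. In addition, silence every moved neuron and every neuron whose column contains a large entry. This is allowed because $2\sqrt\gamma+K^2/M_\ell^2\le1/M_\ell$.

Now run $W$ and $\bar W$ with the same masks and biases. Except with probability
$$\sum_{\ell\ge0}2\sqrt\gamma\,k_\ell+\sum_{\ell\ge1}\gamma\,k_{\ell-1}k_\ell\le\epsilon/2,$$
no moved unit is kept and no large entry has both endpoints kept. On this event the two generative passes coincide. So do the two feedforward passes, because moved units output zero and an unsilenced column was altered only in moved rows. ∎

**Proof of Corollary 4.2.** For (i), the energy identity gives $\int_0^T\|\dot W\|_F^2\le n\mathcal L_0$. By Cauchy–Schwarz,
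$$\|W-W^0\|_F^2\le nT\mathcal L_0\le n^{1+c}.$$
The average of $\|w_j\|_\infty^2$ is then at most $2\log^2N+2n^c$. So (7) holds with $K=1/\epsilon=n^c$ when $c$ is small.

For (ii), each weight moves by at most $\sqrt\gamma$, which gives (7).

For (iii), Fact C.4 couples $W\sim Q$ with a Gaussian $W^0$ so that $\mathbb E\|W-W^0\|_F^2\le\epsilon\gamma n^2$. By Markov's inequality, (7) fails with probability at most $\epsilon$. ∎

## 5 Conclusions

The part of randomness that reversibility needs is that no two neurons point the same way. Dropout supplies the rest. This replaces the random-like nets hypothesis by a condition that can be checked on a given net, and it yields reversibility for convolutional nets and for nets trained in the regimes of Section 4.

We have not shown that the original shadow distribution, without an offset, is reversible for all distinct nets of growing depth. Pooling layers are not covered. It also remains open when the biases found by training are themselves the right ones for inference.

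# Appendix

## A Complete proofs for one layer

In the proofs of the lemmas, put $\delta=M^{-20}$. Then $k^{-1/2}\le\delta$ and $\rho\|G\|\le\delta^2$.

**Proof of Lemma 2.4.** We have $\bar y=\sqrt k\,Wv/m$. Each row has at most $\kappa m$ nonzero entries, so Cauchy–Schwarz gives $|\bar y_a|\le\sqrt{\kappa k}\,\sigma_a$. On a fixed lower site, only the restriction of $v$ to the adjacent upper sites matters, and its squared norm is $O(m)$. Hence
$$\|\bar y\|_{\rm loc}^2\le(k/m^2)\|G\|\,O(m)=O(\rho\|G\|).$$

The variable $Y_a$ is a sum of independent centered terms of size at most $M^2\delta$, with variance at most $\sigma_a^2$. The sum $\frac1k\sum_jW_{aj}^2h_j^2$ has mean $\sigma_a^2$, terms of size at most $M^4\delta^2$, and variance $O(M^4\delta^2)$. Bernstein's inequality gives both remaining claims. ∎

Lemma 2.5 is a special case of the following statement about even functions. Below, $Z$ is a standard Gaussian.

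**Lemma A.1.** *Let $\nu$ be a finite signed measure on $[0,M^2]$ with $\int(\omega+\omega^2)\,d|\nu|=O(M^2)$. Put*
$$\phi(\tau)=\int(1-\cos\omega\tau)\,d\nu(\omega),\qquad \bar\phi(\sigma)=\mathbb E\,\phi(\sigma Z).$$
*Fix at most $2N$ test vectors. W.h.p. we can write $\phi(y)=\bar\phi(\sigma)+g+e$, where $\|e\|_{\rm loc}=O(M^6\delta)$ and $|\langle u,g\rangle|=O(M^9\delta/\sqrt k)$ for each of the test vectors $u$.*

**Proof.** *Step 1: reveal the neurons in random order.* Let $m_*$ be the total number of upper units. Condition on the number $s$ that are kept. W.h.p. $s\le2\rho m_*\le m_*/2$. List the kept neurons in uniformly random order as $j_1,\dots,j_s$, and put
$$X_l=v_{j_l}w_{j_l}/\sqrt k,\qquad \bar X_l=\mathbb E[X_l\mid j_1,\dots,j_{l-1}].$$
Then $y=\sum_lX_l$ and $\|X_l\|_\infty\le M^2\delta$.

Given the past, $j_l$ takes each value with probability at most $2/m_*$. The computation in Lemma 2.4 gives $\|\bar X_l\|_{\rm loc}^2=O(\|G\|m/(km_*^2))$. Summing over $l$,
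$$\sum_l\|\bar X_l\|_{\rm loc}=O\big(\sqrt{\rho\|G\|}\big)=O(\delta).\tag{8}$$
Suppose each $f_l$ is determined by the past, is supported on at most $\kappa$ sites, and has $\|f_l\|_\infty\le B$. Then Lemma C.5 gives
$$\sum_l\mathbb E\big[\langle f_l,X_l\rangle^2\mid\text{past}\big]\le s\cdot\frac2{m_*}\cdot\frac{M^2}k\|G\|\,\kappa B^2=O(M^2B^2\delta^2/k).\tag{9}$$

*Step 2: pass to a product.* Define, entrywise,
$$\Pi_l(\omega)=e^{-\omega^2\sigma^2/2}\prod_{l'\le l}(1+\mathrm i\omega X_{l'}).$$
By Lemma 2.4, w.h.p. $\sum_lX_l^2=\sigma^2\pm O(M^3\delta)$. On this event, for all $\omega\le M^2$ and all $l$,
$$|\Pi_l|^2\le\exp\Big(\omega^2\Big(\sum_{l'}X_{l'}^2-\sigma^2\Big)\Big)\le4.$$
For $|\tau|\le1/2$ we have $\log(1+\mathrm i\tau)=\mathrm i\tau+\tau^2/2+O(|\tau|^3)$. On the same event, this gives
$$\Pi_s(\omega)=e^{\mathrm i\omega y}\pm O(\omega^2M^4\delta).\tag{10}$$

Put $P_l=\int\omega\,\mathrm{Im}\,\Pi_l\,d\nu$ and $Q_l=\int\omega^2\,\mathrm{Re}\,\Pi_l\,d\nu$. On the event above, their entries are $O(M^2)$. Take real and imaginary parts of $\Pi_l-\Pi_{l-1}=\mathrm i\omega X_l\Pi_{l-1}$ and integrate. This gives the exact identities
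$$P_l=\sum_{l'\le l}X_{l'}Q_{l'-1},\qquad \int(1-\mathrm{Re}\,\Pi_s)\,d\nu=\bar\phi(\sigma)+\sum_lX_lP_{l-1}.\tag{11}$$
Define
$$g=\sum_l(X_l-\bar X_l)P_{l-1},\qquad e=\phi(y)-\bar\phi(\sigma)-g.$$
By (10) and (11), $e=\sum_l\bar X_lP_{l-1}\pm O(M^6\delta)$. By (8), $\|e\|_{\rm loc}=O(M^6\delta)$.

The next two steps use Fact C.1. It lets us use the bounds on $P_l$ and $Q_l$ without conditioning on the event where they hold.

*Step 3: every possible increment is small.* Fix a test vector $u$ and a neuron $j$. By (11),
$$\langle uw_j,P_l\rangle=\sum_{l'\le l}\langle uw_jQ_{l'-1},X_{l'}\rangle .$$
The vectors $uw_jQ_{l'-1}$ have entries $O(M^4)$, so each summand is $O(M^6\delta)$. By (8), the conditional means total $O(M^4\delta)$ in absolute value. By (9), the conditional variances total $O(M^{10}\delta^2/k)$. Hence w.h.p.
$$|\langle uw_j,P_l\rangle|=O(M^7\delta)\qquad\text{for all }u,\ j\text{ and }l.\tag{12}$$

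*Step 4: the increments cancel.* The sum $\langle u,g\rangle=\sum_l\langle uP_{l-1},X_l-\bar X_l\rangle$ is a martingale. The possible values of $\langle uP_{l-1},X_l\rangle$ are $v_j\langle uw_j,P_{l-1}\rangle/\sqrt k$. By (12), they are all $O(M^8\delta/\sqrt k)$. By (9) with $B=O(M^3)$, the conditional variances total $O(M^8\delta^2/k)$. Hence w.h.p. $|\langle u,g\rangle|=O(M^9\delta/\sqrt k)$. ∎

**Proof of Lemma 2.5.** Recall that $|\tau|=\frac2\pi\int_0^\infty(1-\cos\omega\tau)\,\omega^{-2}d\omega$. Let $\nu$ have density $2/(\pi\omega^2)$ on $[N^{-2},M^2]$. It meets the hypothesis of Lemma A.1, and
$$0\le|\tau|-\phi(\tau)\le2M^{-2}+\tau^2N^{-2}.$$
We have $y_a^2=O(k)$ w.h.p., and $M^{40}\le k\le N$. So $\phi(y)=|y|\pm O(M^{-2})$ and $\bar\phi(\sigma)=\sqrt{2/\pi}\,\sigma\pm O(M^{-2})$. Apply Lemma A.1. ∎

**Proof of Lemma 2.6.** Write $\sigma_a=\kappa\sqrt{1-\tau_a}$, where $\tau_a=1-\sigma_a^2/\kappa^2\in[0,1-\kappa^{-3}]$. The series $\sqrt{1-\tau}=\sum_dc_d\tau^d$ has $|c_d|\le1$. So for some $D=O(\log M)$, the truncation
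$$\hat\sigma_a=\kappa\sum_{d\le D}c_d\tau_a^d$$
is within $M^{-2}$ of $\sigma_a$.

Fix an upper site $p$. Let $J$ be the set of neurons in the at most $\kappa^2$ upper sites that share a neighbor with $p$. For each unit $a$ in a site adjacent to $p$, we have $\tau_a=\theta\cdot f_a$, where
$$\theta=\Big(1,\big(-v_j^2/(\kappa^2\sqrt m)\big)_{j\in J}\Big),\qquad f_a=\Big(1,\big(W_{aj}^2/\sqrt m\big)_{j\in J}\Big).$$
By the fourth moment conditions, both vectors have norm $O(1)$. Therefore $\hat\sigma_a=\Theta\cdot\Phi_a$, where
$$\Theta=\kappa\bigoplus_{d\le D}c_d\,\theta^{\otimes d},\qquad \Phi_a=\bigoplus_{d\le D}f_a^{\otimes d}.$$
These vectors have norm at most $M^{C_1}$, for a constant $C_1$ depending only on $\kappa$. Only $\Theta$ depends on $v$.

For $i\in p$, let $T_i=\frac1n\sum_aW_{ai}\Phi_a$, so that $\langle w_i,\hat\sigma\rangle=\Theta\cdot T_i$. Applying Lemma C.5 to each coordinate of $\Phi$ gives
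$$\sum_{i\in p}\|T_i\|^2\le\kappa\|G\|M^{2C_1}.$$
Put $i$ in $H_0$ if $\|T_i\|>M^{-C_1-2}/\sqrt k$. Every other neuron satisfies the required bound, for all $v$. The number of neurons of $p$ placed in $H_0$ is at most $\kappa m\rho\|G\|M^{4C_1+4}$. This is at most $m/M$ when $C$ is large. ∎

**Proof of Theorem 2.3.** Note that $K\ge1$. Put $\theta=C_2K(\epsilon^{1/10}+k^{-1/2})$ for a large constant $C_2$. We may assume $\theta<1$, so that $m\ge k\ge C_2^2K^2$. Let $\mathcal M$ be a maximal family of disjoint pairs $(i,j)$ with $G_{ij}>\theta$. Deleting its neurons leaves a $\theta$-distinct layer, so it suffices to show that $|\mathcal M|\le\theta m/2$.

Fix $(i,j)\in\mathcal M$. Let $h'$ be $h$ with coordinates $i$ and $j$ set to zero, and let $S=Wh'$. If exactly one of the two neurons is kept, the input of neuron $i$ is
$$z^{(i)}=\frac2t\sum_a\zeta_aW_{ai}\,r(S_a+W_{ai})\qquad\text{or}\qquad z^{(j)}=\frac2t\sum_a\zeta_aW_{ai}\,r(S_a+W_{aj}).$$
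Let $\Delta=z^{(i)}-z^{(j)}$.

Since rows sum to zero, $|\mathbb ES_a|\le K$. Regularity gives $\mathrm{Var}\,S_a\ge k/(4\kappa)$. By Fact C.3, $\Pr[S_a>-\tau]=\frac12\pm O(K/\sqrt k)$ for $|\tau|\le K$. Therefore
$$\mathbb E\Delta=\frac2n\sum_aW_{ai}\int_{W_{aj}}^{W_{ai}}\Pr[S_a>-\tau]\,d\tau=1-G_{ij}\pm O(K/\sqrt k)\le1-\tfrac34\theta .$$
Also $|\Delta|\le\frac2t\sum_a\zeta_ac_a$, where $c_a=|W_{ai}|(|W_{ai}|+|W_{aj}|)$. The $c_a$ are at most $2K^2$ and have average at most $2$. So $\mathbb E\Delta^2\le32K^2$.

Consider the event that neuron $i$ is accurate in both cases:
$$|r(z^{(i)}-b_i)-1|\le\theta/4\qquad\text{and}\qquad r(z^{(j)}-b_i)\le\theta/4.$$
It forces $\Delta\ge1-\theta/2$. If it fails with probability $q$, then Cauchy–Schwarz gives $\mathbb E\Delta\ge1-\theta/2-7K\sqrt q$. Comparing the two bounds on $\mathbb E\Delta$ yields $q\ge(\theta/(28K))^2$.

Let $B$ count the pairs $(i,j)\in\mathcal M$ with $\xi_i+\xi_j=1$ and $|\tilde h_i-h_i|>\theta/4$. The bits $\xi_i,\xi_j$ are independent of $z^{(i)},z^{(j)}$, so
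$$\mathbb EB\ge|\mathcal M|\,\rho(1-\rho)\,(\theta/(28K))^2.$$
On the other hand, $B\le16\|\tilde h-h\|^2/\theta^2$ and $B\le\|h\|_0$. Use the first bound when reconstruction succeeds, and the second with Cauchy–Schwarz when it fails. This gives
$$\mathbb EB\le16\epsilon k/\theta^2+\sqrt{2\epsilon}\,k.$$
Hence $|\mathcal M|/m=O(K^2\sqrt\epsilon/\theta^4)$, which is at most $\theta/2$ for large $C_2$. ∎

## B Proofs for the multilayer model

**Proof of Lemma 3.2.** *Fourth moments.* By Lemma 2.4, we can fix $\omega=\Theta(1/M)$ such that w.h.p. $\omega\|Y\|_\infty\le1/2$. Let
$$\phi(\tau)=(1-\cos\omega\tau)^2=2(1-\cos\omega\tau)-\tfrac12(1-\cos2\omega\tau).$$
If $|\omega y_a|>1$, then $|y_a|\le2|\bar y_a|$. Otherwise $y_a^4\le9\omega^{-4}\phi(y_a)$. So on each site $q$,
$$\langle\mathbf 1_q,y^4\rangle\le16\|\bar y\|_\infty^2\|\bar y\|_{\rm loc}^2+9\omega^{-4}\langle\mathbf 1_q,\phi(y)\rangle.$$
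The first term is $O(k\rho\|G\|)=O(1)$. Since $\phi(\tau)\le(\omega\tau)^4$, Lemma A.1 gives $\langle\mathbf 1_q,\phi(y)\rangle=O(\omega^4+M^{-14})$. So the second term is also $O(1)$.

*Lower bounds.* Let $U$ be a fixed set of at least $n/(4\kappa^3)$ lower units, lying in at most $\kappa$ sites. The sum $\langle\mathbf 1_U,Y\rangle$ has independent centered terms of size $O(M/\sqrt k)$, and its variance is $O(M^2\rho\|G\|/k)$. With Lemma 2.4, this shows that w.h.p. $\langle\mathbf 1_U,y\rangle=O(M^{-2})$. Lemma 2.5 now gives
$$\langle\mathbf 1_U,r(y)\rangle=\frac{\langle\mathbf 1_U,\sigma\rangle}{\sqrt{2\pi}}\pm O(M^{-2})=\Omega(1).$$
By Cauchy–Schwarz, $\langle\mathbf 1_U,r(y)^2\rangle=\Omega(1)$.

Taking $U$ to be a site gives the lower bound on mean squares. For a row $a'$ of $W'$, take
$$U=\{a:(W'_{a'a})^2\ge1/(2\kappa^2)\}.$$
The entries outside $U$ contribute at most $1/(2\kappa)$ to $\frac1n\sum_a(W'_{a'a})^2$, so those in $U$ contribute at least $1/(2\kappa)$. The fourth moment bound and Cauchy–Schwarz then give $|U|\ge n/(4\kappa^3)$. Hence $\frac1n\sum_a(W'_{a'a})^2r(y_a)^2=\Omega(1)$. ∎

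**Proof of Theorem 3.3.** Write $\rho_\ell=k_\ell/n_\ell$ and $y^{(\ell-1)}=2+W_\ell h^{(\ell)}/(A\sqrt{k_\ell})$. Call a unit *wild* if its value of $y$ lies outside $[1,3]$, and *tame* otherwise. We analyze the process in which wild units are always dropped. Let $S_\ell$ be the support of $h^{(\ell)}$. W.h.p. $|S_\ell|\le2k_\ell$, and then $\|y^{(\ell-1)}\|_\infty=O(\sqrt{k_\ell})$.

*Wild units are rare.* Level $L-1$ has none, because $\|W_Lh^{(L)}\|_\infty\le Ks$. For $1\le\ell<L$, condition on the masks above level $\ell$. By Bernstein's inequality, w.h.p. $W_\ell h^{(\ell)}$ is entrywise within $A\sqrt{k_\ell}/2$ of its mean. That mean has squared $\|\cdot\|_{\rm av}$ norm at most $9k_\ell^2(1/n_\ell+\mu)\le18k_\ell^2\mu$. So at most a $k_\ell\mu$ fraction of level $\ell-1$ is wild.

Outside the failure events above, the masks select a wild unit with probability at most $\sum_\ell k_{\ell-1}k_\ell\mu\le\sqrt\mu$. When they select none, the modified process agrees with (6).

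*A linear comparison pass.* Let $\epsilon_0=0$, and $\epsilon_\ell=\epsilon$ for $\ell\ge1$. Put
$$c_\ell=(2-\epsilon_{\ell-1})\,\alpha_\ell\rho_{\ell-1}W_\ell^T\mathbf 1,\qquad b_\ell=c_\ell+\epsilon\mathbf 1.$$
Starting from $\hat h^{(0)}=h^{(0)}$ and $e^{(0)}=0$, define
$$z^{(\ell)}=\alpha_\ell W_\ell^T\hat h^{(\ell-1)}-c_\ell,\qquad e^{(\ell)}=z^{(\ell)}-h^{(\ell)},\qquad \hat h^{(\ell)}=\mathbf 1_{S_\ell}\odot(z^{(\ell)}-\epsilon).$$

We claim the following. If $f$ has at most $2k_\ell$ nonzero entries and is determined by the masks at levels $\ell$ and above, then w.h.p.
$$|f^Te^{(\ell)}|\le\epsilon\|f\|.$$

The claim is trivial for $\ell=0$. For the inductive step, let $\|f\|=1$ and $u=W_\ell f$. Then $\|u\|_{\rm av}\le2$ and $\|u\|_\infty\le K\sqrt{2k_\ell}$. By Fact C.2, the vector $f'=\mathbf 1_{S_{\ell-1}}\odot u$ has $\|f'\|\le3\sqrt{k_{\ell-1}}$ w.h.p.

Put $d=y^{(\ell-1)}-\epsilon_{\ell-1}$. We have $\hat h^{(\ell-1)}=\mathbf 1_{S_{\ell-1}}\odot(d+e^{(\ell-1)})$ and $\alpha_\ell\rho_{\ell-1}W_\ell^Td=c_\ell+Gh^{(\ell)}$. Therefore
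$$f^Te^{(\ell)}=\alpha_\ell f'^Te^{(\ell-1)}+\alpha_\ell\sum_{a\text{ tame}}(\xi^{(\ell-1)}_a-\rho_{\ell-1})u_ad_a-\alpha_\ell\rho_{\ell-1}\sum_{a\text{ wild}}u_ad_a+f^T(G-I)h^{(\ell)}.$$
We bound the four terms in absolute value.

- The first is at most $3A\epsilon/\sqrt R$, by induction.
- The second is $O(A\log N/\sqrt R)=O(\epsilon/C_0)$, by Bernstein's inequality.
- The third is $O(AKk_\ell^{5/2}\mu)$, by the count of wild units.
- The fourth is at most $\mu\|f\|_1\|h^{(\ell)}\|_1=O(k_\ell^{3/2}\mu)$.

Each is at most $\epsilon/4$, which proves the claim. Each $f$ calls on only one vector at the level below, so the failure probabilities add over at most $L\le N$ levels.

Taking $f$ to be each coordinate vector gives $\|e^{(\ell)}\|_\infty\le\epsilon$ at all levels. So $z^{(\ell)}-\epsilon$ is nonpositive outside $S_\ell$. For $\ell<L$ it is nonnegative on $S_\ell$, where $h^{(\ell)}\ge1$. By induction, the true feedforward pass equals $\hat h^{(\ell)}$ below the top level, and it equals $r(z^{(L)}-\epsilon)$ at the top. Both conclusions follow. ∎

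## C Toolbox

**Fact C.1 (Freedman, 1975).** Let $d_l$ be martingale differences with $|d_l|\le R_l$, where $R_l$ is determined by the past. Fix $R,V,\tau>0$. With probability at least $1-2\exp(-\tau^2/(2V+2R\tau))$, the following implication holds:
$$\max_lR_l\le R\ \text{ and }\ \sum_l\mathbb E[d_l^2\mid\text{past}]\le V\quad\Longrightarrow\quad\max_l\Big|\sum_{l'\le l}d_{l'}\Big|\le\tau.$$
This follows from the usual statement by stopping just before $R_l$ first exceeds $R$. We use it with $\tau=O((\sqrt V+R)\log N)$. For independent terms it is Bernstein's inequality.

**Fact C.2 (Chernoff).** A sum of independent variables in $[0,R]$ is w.h.p. at most twice its mean plus $O(R\log N)$.

**Fact C.3 (Berry–Esseen).** Consider a sum of independent variables, each within $K$ of its mean, with total variance $V$. Its distribution function is within $O(K/\sqrt V)$ of that of the Gaussian with the same mean and variance.

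**Fact C.4 (Talagrand, 1996).** Every law $Q$ on $\mathbb R^d$ has a coupling $X\sim Q$, $X^0\sim\mathcal N(0,I)$ with $\mathbb E\|X-X^0\|^2\le2\,\mathrm{KL}(Q\,\|\,\mathcal N(0,I))$.

**Lemma C.5.** *For every set $F$ of neurons and every vector $f$,*
$$\sum_{i\in F}\langle w_i,f\rangle^2\le\|G_F\|\,\|f\|_{\rm av}^2.$$
*If $W$ is $\mu$-distinct and each row of $G_F$ has at most $d$ nonzero entries, then $\|G_F\|\le2(1+\mu d)$.*

**Proof.** The first claim holds because the columns in $F$ form a matrix of squared spectral norm $n\|G_F\|$. For the second, every $c\ge0$ satisfies
$$c^TG_Fc\le\|c\|^2+\mu\sum_{G_{ij}\ne0}c_ic_j\le(1+\mu d)\|c\|^2.$$
Write a general $c$ as $c_+-c_-$, its positive and negative parts. Since $G_F$ is positive semidefinite,
$$c^TG_Fc\le2c_+^TG_Fc_++2c_-^TG_Fc_-\le2(1+\mu d)\|c\|^2.\qquad∎$$
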